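\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsthm,mathtools,amssymb,bm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\anl}{a_{\mathrm{nl}}}
\newcommand{\acov}{a_{\mathrm{cov}}}
\newcommand{\aosc}{a_{\mathrm{osc}}}
\newcommand{\asm}{a_{\mathrm{sm}}}
\newcommand{\dP}{d_{\mathrm P}}
\newcommand{\bx}{\bm{x}}
\newcommand{\br}{\bm{r}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bV}{\bm{V}}
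\newcommand{\bW}{\bm{W}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\beps}{\bm{\epsilon}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Pathwise Proof of the Weak Convergence Rate for Partial-Sum Processes of Nonlinear Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normalized cumulative errors of a stochastic approximation algorithm converge weakly to Brownian motion. Li, Liang, and Zhang recently bounded the Prokhorov distance in this limit theorem, for each scalar projection, by four explicit terms. We give a short proof of their bound, with the same exponents and logarithmic factors. The main step is deterministic. Apart from the initial error and the nonlinear remainder, the gap between the cumulative errors and their leading noise term is at most a constant times a modulus of continuity of the noise path. This follows from summation by parts and a maximum principle. One lemma, based on the classical Skorokhod embedding, then controls both this modulus and the Brownian approximation. The proof uses no matrix products, adaptive blocks, or Fuk--Nagaev inequality, and it requires only unconditional $p$th moments of the noise.
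\end{abstract}

\medskip
\noindent\textbf{MSC2020 subject classifications.} Primary 60F17; secondary 62L20, 60G42.

\section{Introduction}

Stochastic approximation (SA) locates a root $\bx^\star$ of a function observed with noise by correcting an estimate $\bx_t$ after each observation \cite{RM}. With slowly decreasing step sizes, the average of these estimates is asymptotically normal and efficient \cite{Rup88,PJ}. Inference methods such as random scaling \cite{Lee} use the averages at all intermediate times. They therefore depend on the partial-sum process $\bPhi_T$, the polygonal path on $[0,1]$ with vertices
\begin{equation}
  \bPhi_T(n/T)=\frac1{\sqrt T}\sum_{t=1}^n(\bx_{t+1}-\bx^\star),
  \qquad n=0,\ldots,T.
  \label{eq:path}
\end{equation}

Li, Liang, and Zhang \cite[Theorem~3.1]{LLZ} bound the rate at which each scalar projection of $\bPhi_T$ approaches its Brownian limit. Their proof solves the recursion in terms of matrix products and splits the path into a martingale and four remainders. Most of the work goes into the two remainders that describe how the recursion smooths the noise. These need asymptotics for the matrix coefficients, a maximal inequality on blocks of growing length, and martingale tail bounds with both a Gaussian and a polynomial regime. Yet the resulting smoothing error has the order of L\'evy's modulus of continuity over the time for which the recursion remembers an input. This suggests a question:
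\begin{center}
\emph{Can the smoothing error be read off from the modulus of continuity of the noise path,\\ with no probabilistic analysis of the recursion?}
\end{center}

\subsection{Our contributions}

We show that it can. Let the step sizes be $\eta t^{-\alpha}$, let $\bG$ be the linearization at the root, and let $\bM_n$ be the $n$th partial sum of the noise. For every realization and every integer $h\ge T^\alpha$, Theorem~\ref{thm:pathwise} gives
\[
  \max_{n\le T}\Big\|\sum_{t=1}^n(\bx_{t+1}-\bx^\star)-\bG^{-1}\bM_n\Big\|
  \le C\Big\{
  \underbrace{\norm{\bx_1-\bx^\star}}_{\text{initialization}}
  +\underbrace{\textstyle\sum_{t\le T}\norm{\br_t}}_{\text{nonlinearity}}
  +\underbrace{\omega_h}_{\text{noise modulus}}\Big\}.
\]
Here $\br_t$ is the linearization error, and $\omega_h$ is the largest change of $\bM$ over at most $h$ steps.

The noise path has to be compared with Brownian motion in any case, and that comparison also bounds $\omega_h$. We further observe that the exponent of the bound to be proved is always below $1/6$, so moments beyond the fourth can be discarded. The comparison then needs only one elementary martingale inequality. Together these steps prove the main theorem of \cite{LLZ} in full, under a weaker noise assumption. The lower bounds in \cite{LLZ} are separate results, which we do not revisit.

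\subsection{Notation}

We follow \cite{LLZ} where possible. Vectors and matrices are bold, $\norm{\cdot}$ is the Euclidean norm or its operator norm, and $\norm{f}_\infty=\sup_{0\le r\le1}\norm{f(r)}$. Sums over $t$ start at $t=1$, and empty sums vanish. The constant $C$ may change between occurrences but never depends on $T$.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:proofs} contains their complete proofs. Section~\ref{sec:related} records the origins of the ideas used. The appendix treats a complement for linear recursions that is not needed for either theorem.

\section{Preliminaries}
\label{sec:prelim}

\subsection{The recursion and its partial-sum process}

Let $(\xi_t)_{t\ge1}$ be observations with natural filtration $(\cF_t)_{t\ge0}$. Let $H(\bx,\xi)\in\R^d$ be a measurable update map whose mean field $g(\bx)=\int H(\bx,\xi)\,\Pp_\xi(\mathrm d\xi)$ vanishes at $\bx^\star$. From a deterministic $\bx_1\in\R^d$, the iterates are
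\[
  \bx_{t+1}=\bx_t-\eta_tH(\bx_t,\xi_t),
\]
and $\bPhi_T$ is given by \eqref{eq:path}. The error, the noise, and the noise partial sums are
\[
  \bDelta_t=\bx_t-\bx^\star,\qquad
  \beps_t=g(\bx_t)-H(\bx_t,\xi_t),\qquad
  \bM_n=\sum_{t\le n}\beps_t.
\]
In particular, $\bM_n=0$ for $n\le0$.

\subsection{Path-space metrics}

As in \cite{LLZ}, the space $D([0,1],\R)$ carries the $J_1$ metric
\[
  d_{\mathrm S}(f_1,f_2)=\inf_\lambda\max\Big\{\sup_{s<t}\Big|\log\frac{\lambda(t)-\lambda(s)}{t-s}\Big|,\ \norm{f_1\circ\lambda-f_2}_\infty\Big\},
\]
where $\lambda$ ranges over the increasing homeomorphisms of $[0,1]$. Write $\Gamma^\delta$ for the open $\delta$-neighborhood of a set $\Gamma$. The Prokhorov distance $\dP(X,Y)$ is the infimum of all $\delta>0$ such that $\Pp(X\in\Gamma)\le\Pp(Y\in\Gamma^\delta)+\delta$ for every Borel set $\Gamma$, and likewise with $X$ and $Y$ exchanged. It is a metric on laws. Since $d_{\mathrm S}(f_1,f_2)\le\norm{f_1-f_2}_\infty$, paths on a common probability space satisfy
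\begin{equation}
  \Pp(\norm{X-Y}_\infty>\delta)\le\delta
  \quad\Longrightarrow\quad \dP(X,Y)\le\delta.
  \label{eq:coupling}
\end{equation}

\subsection{Quantitative model assumptions}

\begin{assumption}[Linearization and stability]
\label{as:lin}
There are a matrix $\bG$, whose eigenvalues all have positive real part, and constants $\delta_g,C_{\mathrm{sm}},C_{\mathrm{bd}}>0$ with the following property. The quantity $\norm{g(\bx)-\bG(\bx-\bx^\star)}$ is at most $C_{\mathrm{bd}}$ for all $\bx$, and at most $C_{\mathrm{sm}}\norm{\bx-\bx^\star}^2$ when $\norm{\bx-\bx^\star}\le\delta_g$.
\end{assumption}

\begin{assumption}[Step sizes]
\label{as:step}
We have $\eta_t=\eta t^{-\alpha}$, where $\eta>0$ and $1/2<\alpha<1$.
\end{assumption}

\begin{assumption}[Noise]
\label{as:noise}
We have $\E[\beps_t\mid\cF_{t-1}]=0$ for all $t$, and $\sup_t\E\norm{\beps_t}^p<\infty$ for some $p>2$.
\end{assumption}

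\begin{assumption}[Covariance stabilization]
\label{as:cov}
For some positive-semidefinite $\bS$, some $\gamma>0$, and some $C_S<\infty$,
\[
  \E\max_{n\le T}\Big\|\sum_{t\le n}\E[\beps_t\beps_t^\top\mid\cF_{t-1}]-n\bS\Big\|\le C_ST^{1-3\gamma},
  \qquad T\ge2.
\]
\end{assumption}

\begin{assumption}[Moments of the iterates]
\label{as:traj}
For some $q\ge1$ and $C_\Delta<\infty$, we have $\E\norm{\bDelta_t}^{2q}\le C_\Delta\eta_t^q$ for all $t$.
\end{assumption}

These conditions follow from Assumptions~1--5 of \cite{LLZ}. That paper also requires $q\le p/2$ and, for a deterministic constant $K$,
\begin{equation}
  \E[\norm{\beps_t}^p\mid\cF_{t-1}]\le K\quad\text{almost surely, for all }t.
  \label{eq:conditional}
\end{equation}

With $\br_t=g(\bx_t)-\bG\bDelta_t$, the update reads
\begin{equation}
  \eta_t^{-1}(\bDelta_{t+1}-\bDelta_t)+\bG\bDelta_t=\beps_t-\br_t.
  \label{eq:recursion}
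\end{equation}
The limit process is $\bZ_\star=\bG^{-1}\bS^{1/2}\bW_\star$, where $\bW_\star$ is a standard Brownian motion in $\R^d$.

\section{Main Results}
\label{sec:main}

\subsection{Upper bound}

\begin{theorem}[Quantitative functional CLT; {\cite[Theorem~3.1]{LLZ}} under \eqref{eq:conditional}]
\label{thm:main}
Let Assumptions~\ref{as:lin}--\ref{as:traj} hold, and put
\[
  \acov=\gamma,\qquad \aosc=\frac{p-2}{2(p+1)},\qquad
  \asm=\frac{1-\alpha}2,\qquad \anl=\frac{(\alpha-1/2)q}{q+1}.
\]
Then each $\btheta\in\R^d$ admits a constant $C$ such that, for all integers $T\ge2$,
\begin{equation}
  \dP(\btheta^\top\bPhi_T,\btheta^\top\bZ_\star)
  \le C\Big\{\big(T^{-\acov}+T^{-\aosc}+T^{-\asm}\big)\sqrt{\log T}+T^{-\anl}\Big\}.
  \label{eq:main}
\end{equation}
\end{theorem}

\noindent\textit{\textbf{The weaker noise condition.}}
Multiplicative noise, as in least squares with random design, typically satisfies only $\E[\norm{\beps_t}^p\mid\cF_{t-1}]\le C(1+\norm{\bDelta_t}^p)$. Condition \eqref{eq:conditional} can then fail because the iterates are unbounded. The moment bound in Assumption~\ref{as:noise} still follows from Assumption~\ref{as:traj} with $q=p/2$.

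\subsection{Pathwise bound}

For a given horizon $T$, define the modulus of continuity of the noise path by
\[
  \omega_h=\max\{\norm{\bM_n-\bM_k}:0\le k\le n\le T,\ n-k\le h\}.
\]
The next statement involves no probability.

\begin{theorem}[Pathwise control by the noise modulus]
\label{thm:pathwise}
Let the eigenvalues of $\bG$ have positive real parts, and let $\eta_t=\eta t^{-\alpha}$ with $\eta>0$ and $0<\alpha<1$. Let $T\ge1$ and $h\ge T^\alpha$ be integers. If arbitrary vectors $\bDelta_t,\beps_t,\br_t$ satisfy \eqref{eq:recursion} for $1\le t\le T$, then
\[
  \max_{n\le T}\Big\|\sum_{t\le n}\bDelta_{t+1}-\bG^{-1}\bM_n\Big\|\le CR,
  \qquad
  R\coloneqq\norm{\bDelta_1}+\sum_{t\le T}\norm{\br_t}+\omega_h,
\]
where $C$ depends only on $\bG$, $\eta$, and $\alpha$.
\end{theorem}

\noindent\textit{\textbf{The source of the smoothing rate.}}
For a Gaussian random walk and $h=\lceil T^\alpha\rceil$, the modulus $\omega_h$ has order $\sqrt{T^\alpha\log T}$. Division by $\sqrt T$ gives the term $T^{-\asm}\sqrt{\log T}$, which is sharp by \cite[Theorem~3.5]{LLZ}.

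\medskip
\noindent\textit{\textbf{Comparison with the original proof.}}
The table shows what replaces each part of the argument in \cite{LLZ}. Lemma numbers in the middle column refer to that paper.
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{0.13\textwidth}p{0.46\textwidth}p{0.34\textwidth}@{}}
\toprule
Task & Proof in \cite{LLZ} & Present proof\\
\midrule
Stability & Contraction sums and Jordan-form bounds for matrix products (Lemmas 4.7, 4.8) & One-step contraction in a Lyapunov norm\\
Smoothing & Coefficient asymptotics, adaptive blocks, and Fuk--Nagaev tails (Lemmas 4.2, 4.3, 4.9, 4.10) & One identity, evaluated where the error is largest\\
Noise path & Scott--Huggins embedding, with cases for zero variance, $p\le4$, and $p>4$ (Lemma 4.11) & Classical embedding, with one case\\
Nonlinearity & Minkowski and Markov inequalities & The same\\
\bottomrule
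\end{tabular}
\end{center}

\section{Proofs of the Upper Bounds}
\label{sec:proofs}

We list the classical facts that we import, prove Theorem~\ref{thm:pathwise}, couple the noise with Brownian motion, and combine the two estimates.

\subsection{Probability and coupling tools}

For real martingale differences $D_t$, $1<\nu\le2$, and $x>0$, Doob's inequality and the von Bahr--Esseen inequality \cite[Theorem~2]{vBE} give
\begin{equation}
  \Pp\Big(\max_{n\le T}\Big|\sum_{t\le n}D_t\Big|>x\Big)\le2x^{-\nu}\sum_{t\le T}\E|D_t|^\nu.
  \label{eq:vbe}
\end{equation}
For a standard Brownian motion $W$ and an interval $J\subset[0,\infty)$ of length at most $L$, the reflection principle gives
\begin{equation}
  \Pp\Big(\sup_{s,s'\in J}|W(s)-W(s')|>2x\Big)\le\Pp\Big(\sup_{s\le L}|W(s)|>x\Big)\le2e^{-x^2/(2L)}.
  \label{eq:reflection}
\end{equation}
The only other import is the textbook embedding theorem, which involves neither a rate nor the recursion.

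\begin{lemma}[Skorokhod embedding {\cite[Theorem~A.1]{HH}}]
\label{lem:embed}
Let $(Y_t)_{t\ge1}$ be square-integrable real martingale differences. Some probability space carries a standard Brownian motion $W$, random times $0=\tau_0\le\tau_1\le\cdots$, and a filtration $(\cG_t)$ with the following properties. The variables $\rho_t=\tau_t-\tau_{t-1}$ and $\widetilde Y_t=W(\tau_t)-W(\tau_{t-1})$ are $\cG_t$-measurable, the sequence $(\widetilde Y_t)$ has the law of $(Y_t)$, and $\E[\rho_t\mid\cG_{t-1}]=\E[\widetilde Y_t^2\mid\cG_{t-1}]$. For each $\nu\ge1$, with $C_\nu$ depending only on $\nu$,
\[
  \E[\rho_t^\nu\mid\cG_{t-1}]\le C_\nu\E\big[|\widetilde Y_t|^{2\nu}\mid\cG_{t-1}\big]
  =C_\nu\E\big[|\widetilde Y_t|^{2\nu}\mid\widetilde Y_1,\ldots,\widetilde Y_{t-1}\big].
\]
\end{lemma}

\subsection{Summation by parts and a maximum principle}

The idea is that the partial sums of the iterates obey nearly the same recursion as the iterates themselves. After a moving average of $\bG^{-1}\bM$ is subtracted, the input to that recursion has size $O(R)$.

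\begin{proof}[Proof of Theorem~\ref{thm:pathwise}]
\textit{Step 1: A moving average.}
Put $\bz_t=h^{-1}\bG^{-1}(\bM_t-\bM_{t-h})$. Telescoping gives $\bG\sum_{t\le n}\bz_t=h^{-1}\sum_{k=0}^{h-1}\bM_{n-k}$. Since $h^{-1}\le\eta_T/\eta$, we have for $n\le T$
\begin{equation}
  \Big\|\bM_n-\bG\sum_{t\le n}\bz_t\Big\|\le\omega_h,
  \qquad \norm{\bz_n}\le C\eta_T\omega_h.
  \label{eq:average}
\end{equation}
It therefore suffices to bound $\bV_n\coloneqq\sum_{t\le n}(\bDelta_{t+1}-\bz_t)$ by $CR$.

\smallskip
\noindent\textit{Step 2: The summed recursion.}
Let $\kappa_t=\eta_{t+1}^{-1}-\eta_t^{-1}$. Because $0<\alpha<1$, this sequence decreases to zero. Summing \eqref{eq:recursion} over $t\le n$ gives
\[
  \eta_n^{-1}\bDelta_{n+1}+\sum_{t<n}(\bG-\kappa_t\bI)\bDelta_{t+1}
  =\bM_n-\sum_{t\le n}\br_t+(\eta_1^{-1}\bI-\bG)\bDelta_1.
\]
Substitute $\bDelta_{t+1}=\bV_t-\bV_{t-1}+\bz_t$ to obtain
\[
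  \eta_n^{-1}(\bV_n-\bV_{n-1})+\bG\bV_{n-1}=\sum_{t<n}\kappa_t(\bV_t-\bV_{t-1})+\bF_n,
\]
where
\[
  \bF_n=\Big(\bM_n-\bG\sum_{t\le n}\bz_t\Big)+(\bG-\eta_n^{-1}\bI)\bz_n+\sum_{t<n}\kappa_t\bz_t
  -\sum_{t\le n}\br_t+(\eta_1^{-1}\bI-\bG)\bDelta_1.
\]
By \eqref{eq:average} and $\sum_{t<n}\kappa_t\le\eta_n^{-1}\le\eta_T^{-1}$, we have $\norm{\bF_n}\le CR$. Summation by parts, with $\bV_0=0$, now yields
\begin{equation}
  \bV_n=(\bI-\eta_n\bG)\bV_{n-1}
  +\eta_n\Big\{\kappa_n\bV_{n-1}+\sum_{t<n}(\kappa_t-\kappa_{t+1})\bV_t+\bF_n\Big\},
  \qquad 1\le n\le T.
  \label{eq:key}
\end{equation}

\smallskip
\noindent\textit{Step 3: Evaluation at the maximum.}
The positive-definite matrix $\bP=\int_0^\infty e^{-s\bG^\top}e^{-s\bG}\,\mathrm ds$ solves $\bG^\top\bP+\bP\bG=\bI$. Put $\norm{\bx}_*^2=\bx^\top\bP\bx$ and $\beta=1/(4\norm{\bP})$. For a sufficiently small $s_0\in(0,1/\beta)$,
\[
  \norm{(\bI-s\bG)\bx}_*^2=\norm{\bx}_*^2-s\norm{\bx}^2+s^2\norm{\bG\bx}_*^2
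  \le(1-\beta s)^2\norm{\bx}_*^2,\qquad 0\le s\le s_0.
\]
Fix $m$, depending only on $\bG,\eta,\alpha$, such that $\eta_m\le s_0$ and $\kappa_m\le\beta/2$. Applying \eqref{eq:key} at most $m$ times gives $\norm{\bV_t}_*\le CR$ for $t\le\min\{m,T\}$.

Let $v=\max_{t\le T}\norm{\bV_t}_*$ be attained at $n$. If $n\le m$, we are done. If $n>m$, consider the braces in \eqref{eq:key}. The summands with $t<m$ and the term $\bF_n$ contribute at most $CR$. The other coefficients are nonnegative, and their total is $\kappa_n+\sum_{t=m}^{n-1}(\kappa_t-\kappa_{t+1})=\kappa_m\le\beta/2$. Hence
\[
  v\le(1-\beta\eta_n)v+\eta_n(\beta v/2+CR),
\]
that is, $v\le2CR/\beta$. The norms $\norm{\cdot}_*$ and $\norm{\cdot}$ are equivalent, so the proof is complete.
\end{proof}

\subsection{The leading martingale process}

For the rest of the section, let $T\ge2$ and set
\begin{equation}
  a=\min\{\acov,\aosc,\asm,1/5\},\qquad h=\lceil T^{1-2a}\rceil.
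  \label{eq:scale}
\end{equation}
Then $T^\alpha\le h\le2T^{1-2a}$. This one window covers both the memory of the recursion and the error in the embedding times.

\begin{lemma}[Brownian coupling over a window]
\label{lem:window}
Let Assumptions~\ref{as:noise} and~\ref{as:cov} hold, fix $\bu\in\R^d$, and put $\sigma^2=\bu^\top\bS\bu\ge0$. There are a copy $(X_n)$ of $(\bu^\top\bM_n)$ and a standard Brownian motion $W$ such that, with probability at least $1-CT^{-a}$,
\begin{equation}
  |X_n-W(\sigma^2s)|\le C\sqrt{h\log T}
  \label{eq:window}
\end{equation}
for all integers $0\le n\le T$ and all real $s\ge0$ with $|s-n|\le h$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:embed} to $Y_t=\bu^\top\beps_t$, and put $X_n=W(\tau_n)$. Let $v_t=\E[Y_t^2\mid\cF_{t-1}]$ and $\nu=\min\{p,4\}/2$. Each of the sequences
\[
  D_t=Y_t^2-v_t\qquad\text{and}\qquad D_t=\rho_t-\widetilde Y_t^2
\]
consists of martingale differences with $\E|D_t|^\nu\le C\E|Y_t|^{2\nu}\le C$. For either one, \eqref{eq:vbe} gives
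\begin{equation}
  \Pp\Big(\max_{n\le T}\Big|\sum_{t\le n}D_t\Big|>h\Big)\le CT^{1-\nu(1-2a)}\le CT^{-a},
  \label{eq:clock}
\end{equation}
because $a\le\min\{\aosc,1/5\}=(\nu-1)/(2\nu+1)$. By Assumption~\ref{as:cov}, Markov's inequality, and $a\le\gamma$,
\[
  \Pp\Big(\max_{n\le T}\Big|\sum_{t\le n}v_t-\sigma^2n\Big|>h\Big)\le CT^{2a-3\gamma}\le CT^{-a}.
\]
Combine this with \eqref{eq:clock} for the first sequence. With probability at least $1-CT^{-a}$, we get $\max_{n\le T}|\sum_{t\le n}Y_t^2-\sigma^2n|\le2h$. This is a statement about the law of $(Y_t)$ alone, so it also holds for $(\widetilde Y_t)$. Then \eqref{eq:clock} for the second sequence gives
\[
  \Pp\Big(\max_{n\le T}|\tau_n-\sigma^2n|\le3h\Big)\ge1-CT^{-a}.
\]

Let $J_n$ be the set of nonnegative times within $(3+\sigma^2)h$ of $\sigma^2n$. It is a deterministic interval of length at most $L=2(3+\sigma^2)h$. On the last event it contains $\tau_n$, and it contains $\sigma^2s$ whenever $s\ge0$ and $|s-n|\le h$. Take $x=2\sqrt{L\log T}$ in \eqref{eq:reflection}. Outside an event of probability at most $2(T+1)T^{-2}\le CT^{-a}$, the oscillation of $W$ on each of $J_0,\ldots,J_T$ is at most $4\sqrt{L\log T}$. This proves \eqref{eq:window}.
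\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\delta=T^{-a}\sqrt{\log T}+T^{-\anl}$, so that $T^{-a}\le C\delta$ and $\norm{\bDelta_1}+\sqrt{h\log T}\le C\sqrt T\delta$. Let $\bPsi_T$ be the polygonal path with vertices $\bPsi_T(n/T)=T^{-1/2}\bG^{-1}\bM_n$.

\smallskip
\noindent\textit{From the noise to Brownian motion.}
Use Lemma~\ref{lem:window} with $\bu=(\bG^{-1})^\top\btheta$. The polygonal path with vertices $X_n/\sqrt T$ has the law of $\btheta^\top\bPsi_T$, and $r\mapsto W(\sigma^2Tr)/\sqrt T$ has the law of $\btheta^\top\bZ_\star$. At time $r$, the first path is a convex combination of values $X_n/\sqrt T$ with $|n-Tr|\le1\le h$. Thus \eqref{eq:window} with $s=Tr$ and \eqref{eq:coupling} give
\begin{equation}
  \dP(\btheta^\top\bPsi_T,\btheta^\top\bZ_\star)\le C\delta.
  \label{eq:first}
\end{equation}

\smallskip
\noindent\textit{From the iterates to the noise.}
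If $|n-k|\le h$, then \eqref{eq:window} places both $X_n$ and $X_k$ within $C\sqrt{h\log T}$ of $W(\sigma^2k)$. This bounds the modulus of $(X_n)$, which has the same law as the modulus of $(\bu^\top\bM_n)$. A union bound over the $d$ coordinate vectors $\bu$, taken on the original probability space, gives
\[
  \Pp\big(\omega_h>C\sqrt{h\log T}\big)\le CT^{-a}.
\]
Assumption~\ref{as:lin} gives $\norm{\br_t}\le\max\{C_{\mathrm{sm}},C_{\mathrm{bd}}/\delta_g^2\}\norm{\bDelta_t}^2$. By Assumption~\ref{as:traj} and Minkowski's inequality, $\sum_{t\le T}\norm{\br_t}$ has $L^q$ norm at most $C\sum_{t\le T}\eta_t\le CT^{1-\alpha}$. Markov's inequality yields
\[
  \Pp\Big(\sum_{t\le T}\norm{\br_t}>T^{1/2-\anl}\Big)\le CT^{q(1/2-\alpha+\anl)}=CT^{-\anl}.
\]
Hence the quantity $R$ of Theorem~\ref{thm:pathwise} satisfies $\Pp(R>C\sqrt T\delta)\le C\delta$. The paths $\bPhi_T$ and $\bPsi_T$ are polygonal on the same grid, so that theorem gives $\norm{\bPhi_T-\bPsi_T}_\infty\le CR/\sqrt T$. By \eqref{eq:coupling}, \eqref{eq:first}, and the triangle inequality,
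\[
  \dP(\btheta^\top\bPhi_T,\btheta^\top\bZ_\star)\le C\delta.
\]

If $a$ equals one of $\acov,\aosc,\asm$, this implies \eqref{eq:main}. Otherwise $a=1/5<\asm$, so $\alpha<3/5$ and $\anl<1/10$. Then $\delta\le CT^{-\anl}$, and \eqref{eq:main} follows again.
\end{proof}

\section{Related Work}
\label{sec:related}

\subsection*{Quantitative trajectory approximations}

The closest work is \cite{LLZ}, to which the bound \eqref{eq:main} and the formulation of the model are due. Our estimate of $\sum_t\norm{\br_t}$ is theirs, and Lemma~\ref{lem:window} is a shortened form of their embedding argument. Their treatment of the recursion refines the matrix-product expansion of Polyak and Juditsky \cite{PJ}. That expansion also underlies the almost-sure approximation of Xie et al.~\cite{Xie}. Theorem~\ref{thm:pathwise} takes its place here. For constant step sizes, Keslin and Wu \cite{KW} obtain strong Gaussian approximations of the accumulated errors.

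\subsection*{Sample-path analysis of stochastic approximation}

Transferring limit theorems from the noise to the iterates is an old strategy. Kersting \cite{Ker} and Ruppert \cite{Rup82} represent the iterates by weighted noise sums. Berger \cite{Ber} transfers almost-sure invariance principles with rates, and Pechtl \cite{Pec} treats invariance principles for arithmetic means. Wang, Chong, and Kulkarni \cite{WCK} characterize convergence of averaged linear SA by deterministic conditions on the noise.

The devices in the proof of Theorem~\ref{thm:pathwise} are individually standard. Dividing the update by the step size and summing by parts is used, for example, by Bach and Moulines \cite{BM}. In Bather's variant of SA, studied in \cite{SW}, the averages obey a Robbins--Monro recursion by design. The moving average in Step~1 is the Steklov mean from proofs of Jackson-type inequalities \cite{DL}, and the norm in Step~3 is Lyapunov's. What we add is their combination with a maximum principle, which absorbs the terms caused by the varying step size and leaves only the noise modulus. We are not aware of an earlier statement of the resulting inequality.

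\subsection*{Rates in martingale limit theorems}

The use of Skorokhod's embedding to obtain rates is surveyed by Ob{\l}\'oj \cite{Obl}. The estimate of the embedding times under at most four moments goes back to Heyde and Brown \cite{HB}, and Prokhorov bounds for martingales appear in \cite{CMV}. Comparing conditional variances with sums of squares is a recurring device in Hall and Heyde \cite{HH}. Here it removes the need for an embedding that retains the original filtration. No rate theorem from this literature is used in our proof.

\section{Conclusion}

The quantitative functional central limit theorem of \cite{LLZ} reduces to a deterministic inequality for the recursion and a Brownian coupling for the noise. The inequality holds in every dimension and for arbitrary inputs, whereas the coupling is scalar and uses the martingale property. An extension to vector-valued paths or other dependent noise would therefore call for a substitute for Lemma~\ref{lem:window}, but no new analysis of the linear recursion. We have not determined whether the logarithms attached to $T^{-\acov}$ and $T^{-\aosc}$ are necessary.

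\appendix
\section{The Exactly Linear Case}

At the end of their proof, Li, Liang, and Zhang note that $T^{-\anl}$ can be dropped from \eqref{eq:main} when $\br_t\equiv0$. This is not part of the statement of their theorem, but under their condition \eqref{eq:conditional} it also follows from our argument, with one further classical inequality.

When $\br_t\equiv0$, Section~\ref{sec:proofs} gives the bound $CT^{-a}\sqrt{\log T}$, so we need only remove the entry $1/5$ from \eqref{eq:scale}. That entry is redundant for $p\le4$. For $p>4$, take $\nu=p/2$ and $a=\min\{\acov,\aosc,\asm\}<1/4$. By \eqref{eq:conditional} and Lemma~\ref{lem:embed}, both sequences $(D_t)$ in the proof of Lemma~\ref{lem:window} have conditional $\nu$th absolute moments bounded by a deterministic constant. For such martingale differences and $\nu>2$, the Fuk--Nagaev inequality \cite[Corollary~2.5]{FGL} gives
\[
  \Pp\Big(\max_{n\le T}\Big|\sum_{t\le n}D_t\Big|>x\Big)\le Ce^{-x^2/(CT)}+CTx^{-\nu},\qquad x>0.
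\]
At $x=h=\lceil T^{1-2a}\rceil$, the right side is at most $CT^{-a}$, since $h^2/T\ge T^{1-4a}$ and $a\le\aosc=(\nu-1)/(2\nu+1)$. This restores \eqref{eq:clock}, the only estimate that used $a\le1/5$.

\end{document}
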